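\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of Malliaris' theorem on functionals of product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
Let $X_1,\ldots,X_n$ be i.i.d.\ random vectors in $\R^d$ whose law $\mu$ has a non-negative Fourier transform, and let $q>0$. A theorem of Malliaris describes, in terms of $\hat\mu$, when $a\mapsto\E h(\sum_i a_i^{1/q}X_i)$ is log-convex, or (for $n\geq2$) Schur concave, for all real continuous positive definite $h$. We give a short proof, in which both directions are read off from the case of a cosine. It uses no sections, no coarea formula and no approximation of test functions, and it does not need the original assumption that $\hat\mu$ is integrable. Under that assumption we also obtain the direct implications, for $a\neq0$, when $h$ is a real function in $L^1+L^\infty$ that is positive definite as a distribution.
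\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Two well-known families of inequalities describe how a weighted sum of i.i.d.\ random variables changes as its weights are made more equal.

The first is geometric. In Ball's work on the cube \cite{Bal86}, the volume of a central section is written as the integral of a product of characteristic functions. Koldobsky \cite{Kol98} used a formula of this kind for the unit ball of $\ell_p^n$, $0<p<2$. He found the extremal sections by showing that the Fourier transform of $e^{-|x|^p}$, evaluated at $\sqrt r$, is log-convex in $r$. Barthe and Naor \cite{BN02} later used the same type of condition for projections. The history is told in the survey \cite{NT23}.

The second concerns moments. Schur monotonicity of $\E|\sum_i\sqrt{a_i}X_i|^p$ was established by Lata\l a and Oleszkiewicz \cite{LO95} for uniform variables, and by Eskenazis, Nayar and Tkocz \cite{ENT18} for Gaussian mixtures. For even integers $p$, Ch\'avez and Sheng \cite{CS26} recently derived it from a condition on the moment sequence.

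Malliaris \cite{Mal25} connected the two subjects by a theorem on expectations of positive definite functions. His proof, the only one we know of, starts from the geometric side. It slices the product measure by the coarea formula and computes the Fourier transform of the resulting section function. For the converse statements it builds test functions with spectrum in shrinking balls and applies Lebesgue's differentiation theorem. The purpose of this note is to show that none of these steps is needed.

\subsection{Main results and organization}
Throughout, $q>0$ and $d,n\geq1$ are fixed, $\mu$ is a Borel probability measure on $\R^d$ with $\hat\mu\geq0$, and $X_1,\ldots,X_n$ are independent with law $\mu$. For $a\in[0,\infty)^n$, $t\in\R^d$ and $r\geq0$, put
\[
S_a=\sum_{i=1}^n a_i^{1/q}X_i,\qquad H_h(a)=\E h(S_a),\qquad f_t(r)=\hat\mu(r^{1/q}t).
\]

\begin{theorem}\label{main}
Let $\mu$ be any probability measure on $\R^d$ with $\hat\mu\geq0$, and let $\mathcal P$ be the set of continuous positive definite functions $h:\R^d\to\R$.
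\begin{enumerate}
\item If $f_t$ is log-convex for every $t$, then $H_h$ is log-convex for every $h\in\mathcal P$. The converse also holds.
\item If $f_t$ is log-concave for every $t$, then $H_h$ is Schur concave for every $h\in\mathcal P$. The converse holds when $n\geq2$.
\end{enumerate}
\end{theorem}

This contains the main result of \cite{Mal25}, Theorem 3.3 there, in which $\mu$ is also assumed to have an even density with integrable Fourier transform. The condition $n\geq2$ is implicit in that paper and cannot be dropped (Remark \ref{hyp}).

The proof rests on one identity: the product $\prod_i f_t(a_i)$ is itself one of the functionals $H_h$, namely the one with $h=\cos(2\pi\langle t,\cdot\rangle)$. The converses follow by choosing this $h$, and the direct implications follow by integrating in $t$. The resulting integral formula \eqref{mixture}, and the use of H\"older's inequality and majorization under the integral sign, are those of \cite{Mal25}, following the method of \cite{Kol98}. The cosine also appears in \cite{Mal25}, as an example after Corollary 3.4. The simplification lies in making it the starting point.

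The introduction of \cite{Mal25} states the theorem for square integrable $h$ (Theorem 1.1 there). The same proof gives this version. Since $H_h(0)=h(0)$ is not determined by the class of $h$ in $L^2$, this one value has to be specified.

\begin{corollary}\label{ltwo}
Assume that $\hat\mu\geq0$ is integrable. Let $h\in L^2(\R^d)$ be real and even with $\hat h\geq0$, and give it the value $h(0)=\int\hat h\in[0,\infty]$ at the origin. If every $f_t$ is log-convex (resp.\ log-concave), then $H_h$ is log-convex (resp.\ Schur concave) on $[0,\infty)^n$.
\end{corollary}

As an application we treat more singular functions, such as negative powers of norms.

\begin{theorem}\label{singular}
Assume that $\hat\mu\geq0$ is integrable. Let $h\in L^1(\R^d)+L^\infty(\R^d)$ be real and positive definite as a distribution. Then $H_h$ is finite on $[0,\infty)^n\setminus\{0\}$. If every $f_t$ is log-convex (resp.\ log-concave), then $H_h$ is log-convex (resp.\ Schur concave) on this set.
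\end{theorem}

Section \ref{prelim} contains the definitions and one classical lemma, with its proof. Theorem \ref{main} and Corollary \ref{ltwo} are proved in Section \ref{proof}, and nothing after that section is needed for them. Section \ref{appl} proves Theorem \ref{singular}. Section \ref{final} explains how Bochner's theorem can also be avoided when $\hat\mu$ is integrable.

\section{Preliminary notions}\label{prelim}

We write $\hat\mu(t)=\int e^{-2\pi i\langle t,x\rangle}\mu(dx)$, and use the same normalization for functions. Since $\hat\mu$ is continuous and $\hat\mu(0)=1$, each $f_t$ is continuous and $f_t(0)=1$.

A function $F$ from a convex set to $[0,\infty]$ is log-convex if
\[
F(\lambda a+(1-\lambda)b)\leq F(a)^\lambda F(b)^{1-\lambda}
\]
whenever $0<\lambda<1$ and $F(a),F(b)<\infty$. A finite $F\geq0$ is log-concave if the reverse inequality holds. For continuous $F$ it is enough to check $\lambda=\frac12$, since iteration then gives all dyadic $\lambda$.

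\subsection{Schur monotonicity}
For $a,b\in[0,\infty)^n$ we write $a\prec b$ if, once both vectors are sorted in non-increasing order, the sums $D_k=\sum_{i\leq k}(b_i-a_i)$ are non-negative and $D_n=0$. A function $F$ is Schur concave if $a\prec b$ implies $F(a)\geq F(b)$.

The next lemma is the multiplicative form of the Hardy--Littlewood--P\'olya--Karamata inequality; see \cite{MOA11}. We give the standard proof by summation by parts, as in Fuchs \cite{Fuc47}, which needs no doubly stochastic matrices.

\begin{lemma}\label{karamata}
If $f:[0,\infty)\to[0,\infty)$ is log-concave and $a\prec b$, then $\prod_i f(a_i)\geq\prod_i f(b_i)$.
\end{lemma}

\begin{proof}
Sort both vectors. Deleting the indices with $a_i=b_i$ preserves $a\prec b$, so we may assume there are none. We may also assume $\prod_i f(b_i)>0$. Then $g=\log f$ is finite and concave on $[b_n,b_1]$, which contains all the $a_i$. Let $s_i$ be the slope of the chord of $g$ between $a_i$ and $b_i$. Both ends move to the left as $i$ grows, so $s_1\leq\cdots\leq s_n$. Hence, with $D_0=0$,
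\[
\sum_{i=1}^n\big(g(b_i)-g(a_i)\big)=\sum_{i=1}^n s_i(D_i-D_{i-1})=\sum_{i=1}^{n-1}(s_i-s_{i+1})D_i\leq0.\qedhere
\]
\end{proof}

\subsection{Positive definite functions}
A real function $h$ on $\R^d$ is positive definite if all the finite matrices $(h(x_j-x_k))_{j,k}$ are symmetric and positive semi-definite. The cosines
\[
c_t(x)=\cos(2\pi\langle t,x\rangle),\qquad t\in\R^d,
\]
belong to $\mathcal P$, because $\cos(u-v)=\cos u\cos v+\sin u\sin v$ makes these matrices Gram matrices. Bochner's theorem \cite[\S1.4.3]{Rud62} states that a continuous positive definite function equals $\hat\nu$ for some finite positive Borel measure $\nu$. Taking real parts, every $h\in\mathcal P$ has the form
\begin{equation}\label{bochner}
h(x)=\int_{\R^d}c_t(x)\,\nu(dt).
\end{equation}

\section{Product measures and cosines}\label{proof}

\subsection{The general argument}

\begin{proof}[Proof of Theorem \ref{main}]
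By independence,
\begin{equation}\label{cosine}
F_t(a):=\prod_{i=1}^n f_t(a_i)=\E e^{-2\pi i\langle t,S_a\rangle}=H_{c_t}(a),
\end{equation}
where the last equality holds because the product is real.

\emph{The converses.} Take $h=c_t$. If $F_t$ is log-convex, then so is $f_t(r)=F_t(r,0,\ldots,0)$. If $n\geq2$ and $F_t$ is Schur concave, then $(\frac{r+s}2,\frac{r+s}2,0,\ldots,0)\prec(r,s,0,\ldots,0)$ gives $f_t(\frac{r+s}2)^2\geq f_t(r)f_t(s)$. Being continuous, $f_t$ is log-concave.

\emph{The direct implications.} Put $x=S_a$ in \eqref{bochner} and take expectations. As $|c_t|\leq1$ and $\nu$ is finite, Fubini's theorem and \eqref{cosine} give
\begin{equation}\label{mixture}
H_h(a)=\int_{\R^d}F_t(a)\,\nu(dt).
\end{equation}
If every $f_t$ is log-concave and $a\prec b$, then $F_t(a)\geq F_t(b)$ by Lemma \ref{karamata}, so $H_h(a)\geq H_h(b)$. If every $f_t$ is log-convex, then so is the product $F_t$, and H\"older's inequality yields
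\[
H_h(\lambda a+(1-\lambda)b)\leq\int_{\R^d}F_t(a)^\lambda F_t(b)^{1-\lambda}\,\nu(dt)\leq H_h(a)^\lambda H_h(b)^{1-\lambda}.\qedhere
\]
\end{proof}

\begin{remark}\label{hyp}
For $n=1$ every function is Schur concave, while for the standard Cauchy law and $q=2$ the function $f_1(r)=e^{-2\pi\sqrt r}$ is not log-concave. So the second converse requires $n\geq2$. On the other hand, the continuity of $f_t$, which is listed as a hypothesis for that converse in \cite{Mal25}, is automatic.
\end{remark}

\begin{remark}\label{anynu}
The argument after \eqref{mixture} uses only the positivity of $\nu$. The direct implications therefore hold on any convex set on which $H_h$ is given by \eqref{mixture} with a positive measure $\nu$, finite or not.
\end{remark}

\subsection{Square integrable functions}
Suppose that $\hat\mu$ is integrable and $a\neq0$, say $a_j>0$. Then $0\leq F_t(a)\leq\hat\mu(a_j^{1/q}t)$, so $t\mapsto F_t(a)$ is integrable. By \eqref{cosine} this function is the Fourier transform of the law of $S_a$. By Fourier inversion, $S_a$ has the bounded density
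\begin{equation}\label{density}
p_a(x)=\int_{\R^d}F_t(a)e^{2\pi i\langle t,x\rangle}\,dt.
\end{equation}

\begin{proof}[Proof of Corollary \ref{ltwo}]
For $a\neq0$ we have $p_a\in L^1\cap L^\infty\subset L^2$, and Plancherel's identity gives
\[
H_h(a)=\int_{\R^d}h(x)p_a(x)\,dx=\int_{\R^d}F_t(a)\hat h(t)\,dt.
\]
For $a=0$ the two outer terms agree by the choice of $h(0)$. Thus \eqref{mixture} holds on $[0,\infty)^n$ with $\nu(dt)=\hat h(t)\,dt$, and Remark \ref{anynu} applies.
\end{proof}

\section{Application to singular functions}\label{appl}

A function $h\in L^1+L^\infty$ is positive definite as a distribution if $\int h\hat\psi\geq0$ for every non-negative Schwartz function $\psi$. To handle such an $h$ we multiply it by a Gaussian, a device familiar from the classical proofs of Bochner's theorem.

\begin{proof}[Proof of Theorem \ref{singular}]
For $\varepsilon>0$ the function $h_\varepsilon(x)=h(x)e^{-\pi\varepsilon^2|x|^2}$ is integrable. The choice $\psi(s)=\varepsilon^{-d}e^{-\pi|s+t|^2/\varepsilon^2}$ shows that
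\begin{equation}\label{weight}
w_\varepsilon(t):=\int_{\R^d}h_\varepsilon(x)e^{2\pi i\langle t,x\rangle}\,dx\geq0\qquad\text{for all }t\in\R^d.
\end{equation}
For $a\neq0$, formula \eqref{density} and Fubini's theorem give $H_{h_\varepsilon}(a)=\int F_t(a)w_\varepsilon(t)\,dt$. By Remark \ref{anynu}, $H_{h_\varepsilon}$ satisfies the required inequalities on the convex set $[0,\infty)^n\setminus\{0\}$. Since $p_a\in L^1\cap L^\infty$, the function $hp_a$ is integrable. Hence $H_h(a)$ is finite, and $H_{h_\varepsilon}(a)\to H_h(a)$ as $\varepsilon\to0$ by dominated convergence. The inequalities pass to the limit.
\end{proof}

For example, let $K\subset\R^d$ be a symmetric star body and let $0<l<d$. The function $\|\cdot\|_K^{-l}$ is integrable on the unit ball and bounded outside it. It is positive definite as a distribution when $(\R^d,\|\cdot\|_K)$ embeds in $L_{-l}$ \cite[Corollary 2.26]{Kol05}. For such $K$, if $\hat\mu\geq0$ is integrable and every $f_t$ is log-convex, then $a\mapsto\E\|S_a\|_K^{-l}$ is log-convex on $[0,\infty)^n$, with the value $+\infty$ at the origin. For $q=2$ this is \cite[Theorem 4.6]{Mal25}, without the assumption made there that $\mu$ has moments of all orders.

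\section{Final remarks}\label{final}

Apart from basic integration theory, Bochner's theorem is the only result quoted in the proof of Theorem \ref{main}, and it is used in \cite{Mal25} as well. The converses do not depend on it. In the setting of \cite{Mal25}, where $\hat\mu$ is integrable, the direct implications can also be obtained without it, as follows.

Let $h\in\mathcal P$. The $2\times2$ matrices in the definition show that $|h|\leq h(0)$. Put $u(x)=e^{-2\pi\varepsilon^2|x|^2+2\pi i\langle t,x\rangle}$. Then
\[
0\leq\int_{\R^d}\int_{\R^d}h(x-y)u(x)\overline{u(y)}\,dx\,dy=(2\varepsilon)^{-d}w_\varepsilon(t).
\]
The inequality holds because the Riemann sums of the double integral, taken with the same grid in $x$ and $y$, are non-negative. The equality follows by changing variables to $x-y$ and $\frac{x+y}2$. Thus \eqref{weight} holds, and the proof of Theorem \ref{singular} gives the direct implications on $[0,\infty)^n\setminus\{0\}$. They extend to the origin because $H_h$ is continuous, by dominated convergence.

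\end{document}
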